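\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[sf,bf]{titlesec}
\usepackage[letterpaper,textheight=676pt]{geometry}

\newcommand{\dH}{d_{\mathsf{H}}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\nn}[1]{\lVert #1\rVert_2}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\beps}{\bm{\epsilon}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\Large\sffamily\bfseries An Elementary Analysis of the Hamming Prior\\[.5ex] for Shuffled Data via Truncation}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a few responses in a regression data set are attached to the wrong predictors, the correct pairing can be estimated under a prior that penalizes Hamming distance from the identity. The main theorem of Wang, Ben-David, and Slawski bounds the sparsity and the error of the resulting maximum a posteriori (MAP) estimator. Their proof controls three suprema of Gaussian processes by means of Gaussian concentration and Gaussian width estimates. In this paper, we give a short proof whose only probabilistic step is one application of Markov's inequality. It needs no concentration theorem, no union bound, and no conditioning on the estimator. The same proof allows a smaller penalty and gives a smaller failure probability, and it yields an error bound free of the signal-to-noise ratio. We also show that the original error bound is false as printed, because a factor $\sqrt{k}$ was dropped from one term, where $k$ bounds the number of mismatches. We prove the theorem with this factor restored, and show that the coefficient of the restored term cannot be lowered.
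\end{abstract}

\section{Introduction}\label{sec:intro}
In a shuffled data problem, predictors and responses are both observed, but their pairing has been disturbed by an unknown permutation. The subject goes back to work on broken samples \cite{DeGroot}, and its statistical limits in linear regression are studied in, e.g., \cite{Pananjady}. Fitting an unrestricted permutation leads to overfitting. When the errors stem from record linkage, however, one can often assume that at most $k$ of the $n$ pairs are mismatched \cite{SlawskiBenDavid}. Wang, Ben-David, and Slawski \cite{WBS} express this assumption through the Hamming prior, a member of their exponential family of priors on permutations. Their Theorem 1 asserts that for a sufficiently concentrated prior, the MAP estimator moves at most $2k$ indices and has small error. More recently, Ota and Imaizumi \cite{Ota} have used the same penalty to obtain exact recovery under a separation condition, which is not assumed here.

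The only earlier proof of this theorem known to us is the one in \cite[Appendix B]{WBS}. It starts from the basic inequality, which compares the objective at the estimator and at the truth. For each possible sparsity level of the estimator, it bounds the error vector by the supremum of a Gaussian process over sparse unit vectors, and then bounds the noise term by a second supremum. These conditional bounds are assembled over all levels, and a third supremum gives the final error bound. Each supremum is handled with Gaussian concentration \cite[Theorem 5.8]{BLM} and a bound on Gaussian width \cite[Lemma 2.3]{PlanVershynin}.

The purpose of this paper is to replace all of these steps by one tail bound for a scalar sum that does not involve the estimator. From \cite{WBS} we keep the basic inequality and the observation that the error vector is supported on the indices moved by the estimator or by the truth. Related sparsity bounds are known for $\ell_0$-penalized least squares \cite[Theorem 3]{ZhangZhang}. Our other ingredient, the truncation inequality \eqref{eq:trunc}, is a classical device for bounding maxima and sums of largest values \cite{LaiRobbins,RU,OT}. Our contribution is the reduction that lets a single use of it prove the entire theorem. None of the cited results is used in the proofs.

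\vskip1.5ex
\noindent{\bfseries Paper organization}. The model and the idea of the proof are described in $\S$\ref{sec:approach}. The results are stated and compared with \cite{WBS} in $\S$\ref{sec:theory}, and $\S$\ref{sec:conclusion} concludes. Complete proofs are given in the appendix.

\vskip1.5ex
\noindent{\bfseries Notations}. The following symbols are used throughout.
{\footnotesize
\begin{center}
\begin{tabular}{|ll|ll|}
\hline
$[n]$ & $\{1,\ldots,n\}$ & $t_+$ & $\max\{t,0\}$\\
$\mathcal{P}(n)$ & permutations of $[n]$ & $u_S$ & $u$ with entries outside $S$ set to zero\\
$I_n$ & identity matrix & $L$ & $\log(en/k)$\\
$\dH(\Pi,I_n)$ & $|\{i:\pi(i)\neq i\}|$ & $\SNR$ & $\nn{\beta^*}^2/\sigma_*^2$\\
\hline
\end{tabular}
\end{center}}

\noindent{\bfseries Conventions}. A permutation $\pi$ is identified with the matrix $\Pi$ given by $(\Pi u)_i=u_{\pi(i)}$. Asterisks mark true parameters. References to \cite{WBS} are to its arXiv version of November 2021. We always take $1\leq k\leq n$. Since $t\mapsto t\log(en/t)$ is increasing on $[1,n]$,
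\begin{equation}\label{eq:L}
L\geq 1,\qquad \log n\leq kL\leq n.
\end{equation}

\section{Approach}\label{sec:approach}
We first recall the setting of \cite{WBS}, and then explain why a single scalar sum controls the estimator.

\subsection{Shuffled regression under the Hamming prior}
Fix $\pi^*\in\mathcal{P}(n)$, $\beta^*\in\mathbb{R}^d$, and $\sigma_*>0$. The data follow the model
\begin{equation}\label{eq:model}
y_i=\mu_{\pi^*(i)}+\sigma_*\epsilon_i,\qquad \mu_i=\mathbf{x}_i^{\top}\beta^*,\qquad \mathbf{x}_i\sim N(0,I_d),\qquad \epsilon_i\sim N(0,1),\qquad i\in[n],
\end{equation}
where all $\mathbf{x}_i$ and $\epsilon_i$ are independent. In vector form, $\mathbf{Y}=\Pi^*\bmu+\sigma_*\beps$. As in \cite{WBS}, $\beta^*$ and $\sigma_*$ are known. The Hamming prior with parameter $\gamma>0$ is $p(\Pi)\propto\exp(-\gamma\,\dH(\Pi,I_n))$. A MAP estimator $\wh{\Pi}$ is therefore any minimizer over $\mathcal{P}(n)$ of
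\begin{equation}\label{eq:MAP}
F(\Pi)=\sigma_*^{-2}\nn{\mathbf{Y}-\Pi\bmu}^2+2\gamma\,\dH(\Pi,I_n).
\end{equation}

\subsection{Reduction to a single sum}
Take $\sigma_*=1$ and write $\mu_i=\sqrt{\SNR}\,z_i$ with $z_i$ standard normal. Give index $i$ the weight
\[
W_i=(\epsilon_i^2+z_i^2)/2.
\]
Starting from the true pairing, no rearrangement within a set $S$ can raise the log-likelihood by more than $\min\{1,2\sqrt{\SNR}\}$ times the total weight of $S$. The weights account for noise and design together, and the bound does not depend on which rearrangement is used.

Because this bound is additive, it does not matter that $S$ depends on the data. Indeed, $W_i\leq L+(W_i-L)_+$ gives the deterministic inequality
\begin{equation}\label{eq:trunc}
\sum_{i\in S}W_i\leq L|S|+T\quad\text{for every }S\subseteq[n],\qquad\text{where }T=\sum_{i=1}^n(W_i-L)_+ .
\end{equation}
The term $L|S|$ is absorbed by the penalty. Only $T$ remains to be bounded, and its exponential moment is explicit because the $W_i$ are independent exponential variables.

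\section{Theoretical Results}\label{sec:theory}
In this section, we state what the argument proves and then deduce the theorem of \cite{WBS}.

\vskip1ex
\noindent{\bfseries Sparsity and error}. Both conclusions below hold on the event $\{T\leq 3kL\}$.

\begin{theo}\label{theo:main}
Assume model \eqref{eq:model} with $\dH(\Pi^*,I_n)\leq k$, and let $\gamma>0$ satisfy
\begin{equation}\label{eq:gamma}
\gamma\geq 6\min\{1,2\sqrt{\SNR}\}\,\log(en/k).
\end{equation}
With probability at least $1-(k/(en))^k\geq 1-1/n$, every MAP estimator $\wh{\Pi}$ satisfies
\[
\dH(\wh{\Pi},I_n)\leq 2k,\qquad
\nn{(\wh{\Pi}-\Pi^*)\bmu}\leq\sigma_*\left(7\sqrt{k\log(en/k)}+\sqrt{2\gamma k}\right).
\]
\end{theo}

\noindent The condition in \cite{WBS} is $\gamma\geq3\gamma_0$, where
\[
\gamma_0=72\sqrt{\SNR}\,\log(en/k).
\]
Condition \eqref{eq:gamma} is weaker by a factor of at least $18$, and it stops growing once $\SNR\geq1/4$. In particular, $\gamma=6\log(en/k)$ is always admissible and gives an error of at most $11\sigma_*\sqrt{k\log(en/k)}$. This removes the factor $\SNR^{1/4}$ from the rate obtained in \cite{WBS}.

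\vskip1ex
\noindent{\bfseries The original statement}. The error bound printed in \cite[Theorem 1]{WBS} is
\begin{equation}\label{eq:printed}
\nn{(\wh{\Pi}-\Pi^*)\bmu}\leq\sigma_*\left(17\sqrt{k\log\frac{en}{3k}}+\sqrt{2\gamma}\right)
\quad\text{with probability at least }1-3/n.
\end{equation}
Two comments on it are needed.

First, $\sqrt{2\gamma}$ should read $\sqrt{2\gamma k}$. The proof in \cite{WBS} arrives at the square root of $2\sigma_*^2\gamma(k-s)$, where $s$ is the number of indices moved by $\wh{\Pi}$, and the factor $k-s$ is lost in its last display. The rate discussed after the theorem in \cite{WBS} does contain the factor $\sqrt{k}$. Proposition \ref{prop:sharp} below shows that \eqref{eq:printed} is false without it.

Second, the theorem is introduced in \cite{WBS} for sufficiently small $k$, and the proof of the error bound uses the set of $3k$-sparse unit vectors, which is defined there for $3k\leq n$. Some restriction is necessary, since $k\log(en/(3k))$ decreases for $k>n/3$ and eventually becomes negative. We thus read the error bound as a statement about $k\leq n/3$. The next result contains the theorem so understood, with its original constants.

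\begin{corr}\label{corr:original}
Assume model \eqref{eq:model} with $\dH(\Pi^*,I_n)\leq k$, and let $\gamma>0$ satisfy $\gamma\geq3\gamma_0$. With probability at least $1-1/n$, every MAP estimator satisfies $\dH(\wh{\Pi},I_n)\leq2k$ and, if $k\leq0.7n$,
\[
\nn{(\wh{\Pi}-\Pi^*)\bmu}\leq\sigma_*\left(17\sqrt{k\log\frac{en}{3k}}+\sqrt{2\gamma k}\right).
\]
If $k>0.7n$, the same bound holds with the first term kept at its value $17\sqrt{n/3}$ for $k=n/3$.
\end{corr}

\noindent The probabilities stated in \cite{WBS} for the two conclusions are $1-2/n$ and $1-3/n$.

\vskip1ex
\noindent{\bfseries Necessity of the correction}. The coefficient of $\sqrt{2\gamma k}$ cannot be lowered, even at the smallest penalty allowed in \cite{WBS} and even if the constant $17$ is enlarged.

\begin{prop}\label{prop:sharp}
Fix an even $k\geq2$ and constants $C>0$ and $0<c<1$. For $n\geq k$, consider model \eqref{eq:model} with $\pi^*=(1\;2)(3\;4)\cdots(k-1\;\,k)$ and $\sqrt{\SNR}=\log(en/k)$, and let $\gamma=3\gamma_0$. Then
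\[
\liminf_{n\to\infty}\;\p\left(\nn{(\wh{\Pi}-\Pi^*)\bmu}>\sigma_*\left(C\sqrt{k\log(en/k)}+c\sqrt{2\gamma k}\right)\right)>0.
\]
\end{prop}

\noindent The choice $C=17$ and $c=k^{-1/2}$ contradicts \eqref{eq:printed} for large $n$. The reason is that the estimator corrects nothing when all residuals are below $\sigma_*\sqrt{2\gamma}$ in magnitude, and $k$ mismatches can each come close to that size.

\section{Conclusion}\label{sec:conclusion}
We have derived the sparsity and error bounds for the Hamming prior from one tail bound for a sum of independent variables. The argument also shows that the penalty need not grow with the signal-to-noise ratio. It relies on $\beta^*$ being known, as does the theorem of \cite{WBS}, since this is what confines the error vector to the moved indices. It would be of interest to find an equally short analysis when $\beta^*$ and $\Pi^*$ are estimated jointly.

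\begin{thebibliography}{99}
\bibitem{DeGroot} M.~H. DeGroot, P.~I. Feder, and P.~K. Goel, ``Matchmaking,'' \emph{Annals of Mathematical Statistics}, vol.~42, 1971.

\bibitem{Pananjady} A.~Pananjady, M.~J. Wainwright, and T.~A. Courtade, ``Denoising linear models with permuted data,'' arXiv:1704.07461, 2017.

\bibitem{SlawskiBenDavid} M.~Slawski and E.~Ben-David, ``Linear regression with sparsely permuted data,'' \emph{Electronic Journal of Statistics}, vol.~13, 2019. arXiv:1710.06030.

\bibitem{WBS} Z.~Wang, E.~Ben-David, and M.~Slawski, ``Regularization for shuffled data problems via exponential family priors on the permutation group,'' arXiv:2111.01767, 2021. Conference version: \emph{AISTATS}, PMLR 206, pp.~2939--2959, 2023.

\bibitem{Ota} H.~Ota and M.~Imaizumi, ``Finite-sample inference for sparsely permuted linear regression,'' arXiv:2601.14872, 2026.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

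\bibitem{PlanVershynin} Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Transactions on Information Theory}, vol.~59, 2013.

\bibitem{ZhangZhang} C.-H. Zhang and T.~Zhang, ``A general theory of concave regularization for high-dimensional sparse estimation problems,'' \emph{Statistical Science}, vol.~27, 2012. arXiv:1108.4988.

\bibitem{LaiRobbins} T.~L. Lai and H.~Robbins, ``Maximally dependent random variables,'' \emph{Proceedings of the National Academy of Sciences}, vol.~73, 1976.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev, ``Optimization of conditional value-at-risk,'' \emph{Journal of Risk}, vol.~2, 2000.

\bibitem{OT} W.~Ogryczak and A.~Tamir, ``Minimizing the sum of the $k$ largest functions in linear time,'' \emph{Information Processing Letters}, vol.~85, 2003.
\end{thebibliography}

\appendix

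\section{Proof of Theorem \ref{theo:main}}
Dividing $\mathbf{Y}$ and $\bmu$ by $\sigma_*$, we may assume $\sigma_*=1$. Then $\bmu=b\mathbf{z}$, where $b=\sqrt{\SNR}$ and $\mathbf{z}\sim N(0,I_n)$ is independent of $\beps$. The weights $W_i=(\epsilon_i^2+z_i^2)/2$ are independent with density $e^{-w}$ on $(0,\infty)$, so
\[
\E e^{(W_i-L)_+/2}=(1-e^{-L})+2e^{-L}=1+k/(en).
\]
By Markov's inequality and \eqref{eq:L}, the sum $T=\sum_{i=1}^n(W_i-L)_+$ satisfies
\[
\p(T>3kL)\leq e^{-3kL/2}\E e^{T/2}\leq e^{-3kL/2+k/e}\leq e^{-kL}=(k/(en))^k\leq 1/n.
\]
Assume from now on that $T\leq3kL$. The rest of the proof is deterministic.

Let $\wh{\Pi}$ minimize \eqref{eq:MAP}, and put $s=\dH(\wh{\Pi},I_n)$ and $v=(\wh{\Pi}-\Pi^*)\bmu$. Let $S$ be the set of indices moved by $\wh{\pi}$ or by $\pi^*$. Since $|S|\leq s+k$, inequality \eqref{eq:trunc} gives
\begin{equation}\label{eq:weight}
W(S):=\tfrac12\nn{\beps_S}^2+\tfrac12\nn{\mathbf{z}_S}^2\leq(s+4k)L.
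\end{equation}
Both permutations fix every index outside $S$. Hence $v$ vanishes outside $S$, and $v=b(\wh{\Pi}-\Pi^*)\mathbf{z}_S$. It follows that $\langle\beps_S,v\rangle\leq2b\nn{\beps_S}\nn{\mathbf{z}_S}\leq2b\,W(S)$. Moreover, as $\mathbf{Y}-\wh{\Pi}\bmu=\beps-v$, cancelling the coordinates outside $S$ in $F(\wh{\Pi})\leq F(\Pi^*)$ gives
\begin{equation}\label{eq:basic}
\nn{\beps_S-v}^2+2\gamma s\leq\nn{\beps_S}^2+2\gamma k.
\end{equation}
We may either drop the first square in \eqref{eq:basic} or expand it. Together with \eqref{eq:weight} and \eqref{eq:gamma}, this yields
\[
\gamma(s-k)\leq\min\left\{\tfrac12\nn{\beps_S}^2,\;\langle\beps_S,v\rangle\right\}\leq\min\{1,2b\}\,W(S)\leq\frac{\gamma}{6}(s+4k).
\]
Thus $s\leq2k$. Now \eqref{eq:weight} gives $\nn{\beps_S}^2\leq12kL$, and by \eqref{eq:basic} again,
\[
\nn{v}\leq\nn{\beps_S}+\nn{\beps_S-v}\leq2\nn{\beps_S}+\sqrt{2\gamma k}\leq7\sqrt{kL}+\sqrt{2\gamma k}.\tag*{$\square$}
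\]

\section{Proof of Corollary \ref{corr:original}}
Since $3\gamma_0=216\sqrt{\SNR}\,L$, condition \eqref{eq:gamma} holds and Theorem \ref{theo:main} applies. It remains to compare constants. If $k\leq0.7n$, then $\ell:=\log(en/(3k))\geq\log(e/2.1)>1/4$, so
\[
49L=49\ell+49\log3\leq49\ell+54\leq265\,\ell\leq17^2\ell.
\]
If $k>0.7n$, then \eqref{eq:L} gives $49kL\leq49n\leq17^2n/3$.\hfill$\square$

\section{Proof of Proposition \ref{prop:sharp}}
Again take $\sigma_*=1$. Put $D=\sqrt{2\gamma}=\sqrt{432}\,L$, and fix $c<c_1<c_2<1$. The variables $(\mu_{2j}-\mu_{2j-1})/D$, $1\leq j\leq k/2$, are independent $N(0,1/216)$. Hence the event
\[
\mathcal{A}=\{c_1D<|\mu_{2j}-\mu_{2j-1}|<c_2D\ \text{ for all }1\leq j\leq k/2\}
\]
has a positive probability that does not depend on $n$. The event $\mathcal{B}=\{\max_i|\epsilon_i|\leq(1-c_2)D\}$ fails with probability at most $2n\exp(-216(1-c_2)^2L^2)$, which tends to zero.

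On $\mathcal{A}\cap\mathcal{B}$, we have $(y_i-\mu_i)^2<2\gamma$ for all $i\in[n]$. Every $\Pi\neq I_n$ then satisfies
\[
F(\Pi)-F(I_n)=\sum_{i:\,\pi(i)\neq i}\left\{(y_i-\mu_{\pi(i)})^2+2\gamma-(y_i-\mu_i)^2\right\}>0.
\]
So $\wh{\Pi}=I_n$, and $\nn{(\wh{\Pi}-\Pi^*)\bmu}>c_1D\sqrt{k}$. Since $\sqrt{L}/D\to0$, this exceeds $C\sqrt{kL}+cD\sqrt{k}$ for all large $n$.\hfill$\square$

\end{document}
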